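# Exact Tensor Completion without Incoherence: Thresholds, Computational Limits and the Gain from Slim Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact recovery, from random entries, of a tensor that has low rank after a linear transform. Known guarantees assume incoherence and do not say how many entries a given tensor needs. We replace incoherence by the *fragility* $\eta$, the largest loss of average transformed rank per deleted horizontal or lateral slice. For square, slim and matrix-valued transforms, a polynomial-time algorithm completes every rational tensor at sampling rate $O(\gamma\eta\log^4N)$. Here $N$ is the problem size, and $\gamma$ depends only on the transform and is at most 2 for the DFT and the DCT. For square transforms the identifiability threshold is at least $\eta/2$. So under the DFT or DCT, each tensor is completed within a polylogarithmic factor of its own threshold. General orthogonal transforms have a computational gap: $\gamma$ cannot be replaced by $\gamma^{1-\varepsilon}$ unless NP = RP. Finally, we construct tensors of side about $n$ for which every square transform needs almost all entries, while a slim transform needs a fraction $O(n^{-1/2}\log^4n)$.

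## 1 Introduction

Videos and multispectral images are three-way arrays, and many of their entries are often missing. A successful model for such data transforms every tube and asks the resulting frontal slices to have low rank [2]. Zhang and Aeron [3] proved exact completion in this model for the discrete Fourier transform (DFT). Lu, Peng and Wei [4] treated orthogonal transforms such as the discrete cosine transform (DCT). Song, Ng and Zhang [5] replaced the largest slice rank by the average one. Ge, Chen, Chen and Jiang [1] then covered all injective transforms, including *slim* ones, which have more rows than columns.

All these guarantees require incoherent singular tensors, and they leave three questions open. How many entries does a given tensor need? Can an efficient algorithm work with that many? Can a slim transform achieve something that no square transform can?

The closest work on the first two questions concerns matrices. The optimal worst-case rate under incoherence is now known [6, 7]. Coherent matrices can be completed if the sampling follows their leverage scores [8], and row reweighting has been proposed for uniform sampling [9]. Kelner, Li, Liu, Sidford and Tian [10] complete most rows and columns of any low-rank matrix, and all of them under a regularity assumption. These results do not transfer to transformed tensors. One entry of a transformed slice depends on a whole tube, and a whole tube is almost never observed.

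This paper answers the three questions. Theorem 3.3 gives a polynomial-time guarantee with no incoherence assumption. Theorem 4.1 shows that it is optimal for each individual tensor, up to logarithms, under the DFT and DCT. Theorem 4.2 shows that its dependence on the transform is computationally necessary. Theorem 4.3 separates slim transforms from all square ones.

Section 2 sets up the notation, Section 3 states the algorithm and its guarantee, Section 4 analyzes optimality, and Section 5 concludes. The proofs are in the appendices.

## 2 Defining Rank and Norms for Arbitrary Transforms

**Notations.** Calligraphic letters denote tensors in $\mathbb C^{n_1\times n_2\times n_3}$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $|Y|=(Y^{\mathsf H}Y)^{1/2}$. Subspaces consist of row vectors. The orthogonal projector onto $V$ is $P_V$, and $Q_V=I-P_V$.

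A *line* is a horizontal slice $(i,:,:)$ or a lateral slice $(:,j,:)$. A set $A$ of lines has horizontal part $A_1$ and lateral part $A_2$. The subscript $-A$ sets all coordinates on these lines to zero.

### 2.1 Difficulties Caused by Incoherence

Multiplying lines by nonzero numbers changes no rank. It also does not change which samples determine the tensor. Yet it can push the incoherence parameter toward its maximum, where the guarantees of [1, 3–5] are empty. The right parameter must therefore be invariant under rescaling, and an algorithm must find a good scaling from the samples.

### 2.2 Transforms and the Lifted Matrix

**Definition 2.1 (Transform).** A transform is a list $T_1,\dots,T_{n_3}$ of linearly independent $N_3\times N_3$ matrices. The *lifted matrix* of $\mathcal X$ is
$$\bar X=\sum_k\mathcal X(:,:,k)\otimes T_k .$$

An injective $\mathbf T\in\mathbb C^{N_3\times n_3}$ defines the *mode-3 transform* $T_k=\operatorname{diag}\mathbf T(:,k)$. Then $\bar X$ is, up to permutations, block diagonal, and its blocks are the frontal slices of $\mathcal X\times_3\mathbf T$. This is the model of [1]. It is *square* if $N_3=n_3$ and *slim* if $N_3>n_3$. Non-diagonal $T_k$ also cover Hankel liftings [11].

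**Definition 2.2 (Normalized rank and norms).** Put $\operatorname{tr}=\operatorname{Tr}/N_3$ and $\operatorname{rk}=\operatorname{rank}/N_3$. For a subspace, $\operatorname{rk}=\dim/N_3$. Put $\|Y\|_*=\operatorname{tr}|Y|$ and $\|Y\|_2^2=\operatorname{tr}|Y|^2$.

For a mode-3 transform, $\operatorname{rk}\bar X$ is the average rank of the transformed slices.

A line $x$ occupies $N_3$ rows or columns of $\bar X$, with coordinate projector $E_x$. A *weighting* $w\in[0,1]^{n_1+n_2}$ multiplies entry $(i,j,k)$ by $w_iw_j$. It sends $\bar X$ to $W_1\bar XW_2$, with $W_1,W_2$ diagonal.

Let $N=4n_1n_2n_3N_3$. A tensor is *$L$-bit* if the real and imaginary parts of its entries are fractions with numerator and denominator at most $2^L$ in modulus. In algorithmic statements, the entries of the transform are given by their coefficients in a cyclotomic field. This includes rational transforms, the DFT and the DCT.

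## 3 Exact Tensor Completion Guarantee without Incoherence

### 3.1 The Optimization Program

Fix a large absolute constant $K$ and a parameter $\eta>0$. Set
$$\tau_0=K^2\eta,\qquad \tau_x=\begin{cases}K^4\eta,&x\text{ horizontal},\\ K^3\eta,&x\text{ lateral},\end{cases}\qquad \lambda=\frac1{K^6\eta},$$
and $\tau(A)=\sum_{x\in A}\tau_x$. Call $V\subseteq\mathbb C^{n_2N_3}$ *flat* if $\operatorname{tr}(E_jP_V)\le\tau_0$ for every lateral line $j$.

A flat $V$ will represent the part of the row space already learned. Given $V$ and the entries of $\mathcal M$ on $\Omega$, consider
$$\min_{\mathcal X,\ 0<w\le1}\ \Phi=\operatorname{tr}\log\big(I+|Y(\mathcal X,w)|\big)+\sum_x\tau_x\log\frac1{w_x}\quad\text{s.t. }\mathcal X=\mathcal M\text{ on }\Omega,\tag{1}$$
where $Y(\mathcal X,w)=W_1\bar XW_2Q_{VW_2}$. This is the log-det heuristic [13] with adjustable line weights. It is not convex. We only need an approximately stationary point, called a *stable pair* (Appendix A.2), which can be found in polynomial time (Appendix C).

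**Algorithm 1.** Let $t_*=2\lceil\log_2N\rceil$. Give each observed entry an independent uniform label in $\{1,\dots,t_*\}$, except that entries for which the bound (2) below equals 1 get label 1. Let $\Omega_t$ contain the entries with label at most $t$. Start from $\mathcal X=0$. For $t=1,\dots,t_*$:

1. Find a set $Z$ of lines minimizing $\operatorname{rk}\bar X_{-Z}+2\eta|Z_1|+K\eta|Z_2|$. Let $V^0$ be the row space of $\bar X_{-Z}$.
2. Start with lateral weights $D=I$. While $V=V^0D$ is not flat, halve the weight of a violating line.
3. Find a stable pair of (1) for $V$ and the data $s\mathcal MD$ on $\Omega_t$. Here $s$ is a large integer with polynomially many bits.
4. Undo the scaling by $s$ and $D$. Round each entry to the $L$-bit number within distance $2^{-2L-2}$, or to 0 if there is none. Call the result $\mathcal X$.
5. Exchange the first two modes and transpose each $T_k$.

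Return $\mathcal X$. If every entry is observed, return the data directly.

### 3.2 Fragility and Peak Factors

**Definition 3.1 (Fragility).**
$$\eta(\mathcal M)=\max_{A\ne\emptyset}\frac{\operatorname{rk}\bar M-\operatorname{rk}\bar M_{-A}}{|A|}.$$

Fragility is invariant under rescaling of lines, and lies in $[1/N,1]$ when $\mathcal M\neq0$. Its reciprocal is an analogue of the strength of a matroid, which governs when a random subset spans [12].

**Definition 3.2 (Peak factors).** Numbers $\gamma_1,\dots,\gamma_{n_3}$ are *peak factors* of a transform if there are matrices $S_k$ with $\operatorname{tr}(S_k^{\mathsf H}T_{k'})=\delta_{kk'}$ and
$$\Big\|\sum_kx_kT_k\Big\|_2^2\le\sum_k\gamma_k\frac{|x_k|^2}{\|S_k\|^2}\qquad\text{for all }x\in\mathbb C^{n_3}.$$

Always $\gamma_k\ge1$. For a mode-3 transform, the choice $S_k^{\mathsf H}=N_3\operatorname{diag}\mathbf T^\dagger(k,:)$ allows every $\gamma_k$ to equal
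$$\gamma(\mathbf T)=N_3\|\mathbf T\|^2\|\mathbf T^\dagger\|_\infty^2 .$$
This is 1 for the DFT and at most 2 for the DCT. The same holds for the slim transforms formed by the first $n_3$ columns of a larger DFT or DCT.

### 3.3 Exact Completion Guarantee

**Theorem 3.3.** *There are absolute constants $c_0,c_1$ with the following property. Let $\mathcal M$ be an $L$-bit tensor, let $\eta\in[1/N,1]$, and fix a transform with peak factors $\gamma_k$. Suppose the entries are observed independently, entry $(i,j,k)$ with probability at least*
$$\min\{1,\ c_0\,\gamma_k\,\eta\log^4N\}.\tag{2}$$
*Given the observations, the transform, $\gamma_k$, $\eta$ and $L$, Algorithm 1 runs in time polynomial in $N$, $L$ and the input size. Moreover:*

*(a) If $\eta(\mathcal M)\le\eta$, it returns $\mathcal M$ with probability at least $1-N^{-10}$.*

*(b) If $\eta(\mathcal M_{-J})\le\eta$ for some set $J$ of lines, unknown to the algorithm, then with the same probability the output equals $\mathcal M$ outside at most $c_1|J|$ lines.*

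**Remark 3.4 (Comparison with the incoherent case).** Let $V$ be the row space of $\bar M$. Deleting lateral lines $A$ loses exactly the vectors of $V$ supported on $A$. The loss is thus at most $\sum_{j\in A}\operatorname{tr}(E_jP_V)$, and horizontal lines behave in the same way. Hence tubal rank $r$ and the first incoherence condition of [1] give $\eta(\mathcal M)\le\mu r/n$, where $n=\min(n_1,n_2)$.

If $\mathbf T$ has orthonormal columns, $\gamma(\mathbf T)$ equals the parameter $\rho(\mathbf T)$ of [1]. Our rate is then $O(\rho\mu r\log^4N/n)$. The rate in [1] has $\rho^2$, a second incoherence condition and two fewer logarithms.

Fragility can be far smaller than $\mu r/n$. If every transformed slice has rank $r$ and no vanishing $r\times r$ minor, then $\eta(\mathcal M)=r/n$, whatever $\mu$ is.

**Remark 3.5 (Arbitrary tensors).** A set $J$ minimizing $\operatorname{rk}\bar M_{-J}+\eta|J|$ satisfies the hypothesis of (b), and $|J|\le\operatorname{rk}\bar M/\eta$. So for $\mathcal M\ne0$ and $0<\varepsilon\le1$, the rate $O(\gamma\operatorname{rk}\bar M\,\log^4N/(\varepsilon n))$ recovers all but $\varepsilon n$ lines exactly, with no further assumption.

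### 3.4 Roadmap and Main Challenges of the Proof

A dual certificate is not available, because a good scaling is unknown. The proof uses two propositions instead.

Proposition A.4 shows that every stable pair is accurate outside a few lines. Their number is governed by the rank *still missing from* $V$, rather than by the total rank. It rests on a sampling lemma that holds uniformly over all tensors vanishing on $\Omega$, so the weights may depend on the samples.

Proposition A.5 handles the fact that the algorithm cannot tell which lines are wrong. One round greatly reduces the number of wrong horizontal lines, while the number of wrong lateral lines grows by at most about a constant factor. Alternating the two modes removes both.

The flattening step follows Forster [14] and Cohen et al. [15]. The sampling lemma is related to Liu's restricted isometry theorem [18]. Its proof combines sample compression [17] with matrix multiplicative weights, as used for matrix prediction in [16].

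## 4 Optimality and Analysis

For a mode-3 transform, call $\mathcal M$ *identifiable* from $\Omega$ if it is the only tensor that matches it on $\Omega$ and has no transformed slice of larger rank. Let $p^*(\mathcal M,\mathbf T)$ be the least $p$ for which this holds with probability at least $1/2$ under $\Omega\sim\mathrm{Ber}(p)$. The results of this section are proved in Appendix D.

### 4.1 How Many Entries Does a Tensor Need?

**Theorem 4.1.** *For every invertible $\mathbf T$ and every nonzero complex tensor $\mathcal M$,*
$$\tfrac12\,\eta(\mathcal M)\le p^*(\mathcal M,\mathbf T)\le c_2\,\gamma(\mathbf T)\,\eta(\mathcal M)\log^3N,$$
*where $c_2$ is absolute. Hence Algorithm 1 completes every $L$-bit tensor at rate $O(\gamma(\mathbf T)\,p^*\log^4N)$.*

Under the DFT or DCT, fragility therefore determines both the statistical and the computational threshold of each tensor, up to logarithms.

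### 4.2 Can the Factor $\gamma$ Be Removed?

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. Suppose a randomized polynomial-time algorithm recovers every rational $\mathcal M$ with probability $2/3$, for every rational orthogonal $\mathbf T$, whenever*
$$p\ge\gamma(\mathbf T)^{1-\varepsilon}\,p^*(\mathcal M,\mathbf T)\log^{1/\varepsilon}N .$$
*Then NP = RP. This holds even for $2\times2\times n_3$ tensors of tubal rank one whose slice ranks are given.*

### 4.3 When Do Slim Transforms Win?

Ge et al. explain the benefit of slim transforms by a heuristic averaging argument. Fragility averages exactly: the rank loss is averaged over the slices *before* the worst set of lines is chosen. So for a concatenation of unitary transforms, $\gamma$ is the largest of their values, while the fragility is at most the mean of theirs. It can be far smaller when different slices have different weak lines.

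**Theorem 4.3.** *For every $m\ge2$ there are a rational tensor $\mathcal M$ with $n_1,n_2=\Theta(m^2)$ and $n_3=2$, and a slim $\mathbf T\in\mathbb Q^{m\times2}$, such that:*

*(a) with $\mathbf T$, Algorithm 1 completes $\mathcal M$ at rate $O(\log^4m/m)$;*

*(b) $p^*(\mathcal M,\mathbf T')\ge1-1/m$ for every invertible $\mathbf T'\in\mathbb C^{2\times2}$.*

Part (b) applies even when $\mathbf T'$ is chosen with knowledge of $\mathcal M$. Matrix-valued transforms give a gain of another kind.

**Corollary 4.4.** *Let $\mathcal M$ be an $L$-bit $n\times n\times(2N_3-1)$ tensor with $\mathcal M(:,:,k)=\sum_{s=1}^rz_s^{k-1}a_sb_s^{\mathsf T}$. Assume $r\le N_3$, the $z_s\in\mathbb C$ are distinct, and each $a_s,b_s$ has at least $n/2$ nonzero coordinates. There is a sampling law, depending only on $n,r,N_3$, under which Algorithm 1 recovers $\mathcal M$ with probability $1-N^{-10}$ from $O(nr\log^5N)$ expected entries.*

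The $z_s$ are unknown and need no separation. Under the DFT, a generic tensor of this form with $r\le n$ has rank $r$ in every slice, so it needs order $nrn_3$ uniform samples.

## 5 Conclusion

Exact completion under a transform does not need incoherence. For the DFT and DCT, each tensor's sampling threshold is its fragility up to logarithms, and it is reached in polynomial time. For other orthogonal transforms, the peak factor is the worst-case price of efficiency. Slim transforms can lower the sampling rate by a polynomial factor relative to every square transform.

# Appendices

Appendix A proves Theorem 3.3 from three lemmas, which are proved in Appendix B. Appendix C treats the running time, Appendix D proves the results of Section 4, and Appendix E lists limitations. Throughout, $C$ denotes absolute constants that do **not** depend on $K$.

## A Proof of Theorem 3.3

### A.1 Three Lemmas

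Call $\Omega$ *good for $V$* if the following holds for every integer $b\ge1$. Whenever $\mathcal H$ vanishes on $\Omega$ and each line of $\bar H$ has squared $\|\cdot\|_2$-norm at most $\|\bar H\|_2^2/b$,
$$\|\bar HQ_V\|_*\ge\sqrt{b/\lambda}\,\|\bar H\|_2 .$$

**Lemma A.1.** *Fix a flat $V$ and let $q=C_1\lambda^{-1}\log^3N$, with $C_1$ a large absolute constant. If the entries belong to $\Omega$ independently, with probabilities at least $\min(1,\gamma_kq)$, then $\Omega$ is good for $V$ with probability at least $1-N^{-12}$.*

**Lemma A.2.** *Let $\Omega$ be good for a flat $V$, and let $\mathcal H$ vanish on $\Omega$. Suppose $\bar H=G+R$, where the rows of $G$ lie in $VW+U$, for a subspace $U$ and a lateral weighting $W$ that differs from 1 on at most $m$ lines. If $b>0$ is real and*
$$\operatorname{rk}U+4\tau_0(m+2b)\le\frac b{8\lambda},$$
*then some set $A$ of at most $2b$ lines satisfies $\|\bar H_{-A}\|_2^2\le8\lambda\|R\|_*^2/b$.*

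**Lemma A.3.** *Suppose $\operatorname{rk}V^0-\operatorname{rk}V^0_{-A}\le K\eta|A|$ for all sets $A$ of lateral lines. Then Step 2 of Algorithm 1 terminates. For the subspaces arising in the algorithm, it takes polynomially many halvings.*

We also use the *defect* $\operatorname{def}(F|V)=\|P_FQ_V\|_2^2=\operatorname{tr}(P_FQ_V)$ of one subspace relative to another. It has three properties.

- **(D1)** If the rows of $G$ lie in $F$, then $\|GQ_V\|_*\le\sqrt{\operatorname{def}(F|V)}\,\|G\|_2$.
- **(D2)** $\operatorname{def}(F+U|V)\le\operatorname{def}(F|V)+\operatorname{rk}U$.
- **(D3)** If $V$ is flat and the lateral weightings $W,W'$ both equal 1 outside a set of $m$ lines, then $\operatorname{def}(VW|VW')\le4\tau_0m$.

(D1) is the Cauchy–Schwarz inequality. (D2) holds because $P_{F+U}-P_F$ is a projector of rank at most $\dim U$. For (D3),
$$\|P_VQ_{VW}\|_2=\|P_V(I-W)Q_{VW}\|_2\le\sqrt{\tau_0m}.$$
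Since $\dim VW\le\dim V$, we also have $\|P_{VW}Q_V\|_2\le\|P_VQ_{VW}\|_2$. Now insert $Q_V+P_V$ between $P_{VW}$ and $Q_{VW'}$.

### A.2 Accuracy of Stable Pairs

For a feasible pair $(\mathcal X,w)$ of (1), put $Y=Y(\mathcal X,w)$ and
$$\Pi_1=|Y^{\mathsf H}|(I+|Y^{\mathsf H}|)^{-1},\qquad \Pi_2=|Y|(I+|Y|)^{-1},\qquad d=\operatorname{tr}\Pi_1=\operatorname{tr}\Pi_2 .$$
Let $\pi_x=\operatorname{tr}(E_x\Pi_1)$ for horizontal lines and $\pi_x=\operatorname{tr}(E_x\Pi_2)$ for lateral lines. Define the norm
$$\mathsf N(Y')=\|(I-\Pi_1)^{1/2}Y'(I-\Pi_2)^{1/2}\|_*\le\|Y'\|_* .$$
The pair is *stable* if:

- **(S1)** $\pi_x\le4\tau_x$ for every line $x$;
- **(S2)** $\pi_x\ge\tau_x/5$ whenever $w_x<1$;
- **(S3)** $\mathsf N(Y(\mathcal X',w))\ge d-\tau_0$ for every feasible $\mathcal X'$.

**Proposition A.4.** *Let $\Omega$ be good for a flat $V$. Suppose the rows of $\bar M_{-J}$ lie in $(V+U)_{-J}$, and put $u_0=\operatorname{rk}U+\tau(J)+\tau_0$. For every stable pair there is a set $Z\supseteq J$ with*
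$$\tau(Z)\le Cu_0,\qquad\|(\bar M-\bar X)_{-Z}\|_2^2\le Cu_0 .$$

*Proof.* Put $u=d+u_0$, $\Delta=u_0+u/K$ and $Q=Q_{VW_2}$. The goal is $d\le C\Delta$. Write $Y_{>c}$ and $Y_{\le c}$ for the parts of the SVD of $Y$ with singular values above $c$ and at most $c$. By (S2), the set $B=\{x:w_x<1\}$ has $\tau(B)\le10d$.

*Step 1: the error is small outside a few lines.* Let $\bar H=(W_1(\bar M-\bar X)W_2)_{-J}$. It is the lift of a tensor vanishing on $\Omega$. We have $\bar H=G-Y_{-J}$, where the rows of $G$ lie in $((V+U)W_2)_{-J}$. Also $\operatorname{rk}Y_{>1}\le2d$ and $\|Y_{\le1}\|_*\le2d$.

Apply Lemma A.2 with
$$R=-(Y_{\le1})_{-J},\qquad m=|B_2\cup J_2|\le\frac{10u}{K^3\eta},\qquad b=\frac u{K^5\eta}.$$
The additional subspace has normalized rank at most $\operatorname{rk}U+2d\le2u$. Moreover $4\tau_0(m+2b)\le Cu/K$ and $b/(8\lambda)=Ku/8$, so the hypothesis holds for large $K$. We obtain a set $A$ with $\tau(A)\le2u/K$.

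Let $A'=A\cup J$, and write $Y^\circ=Y_{-A'}=O_1YO_2$, where $O_1,O_2$ are coordinate projectors. Use the same notation for other matrices. Put $F=((V+U)W_2)_{-A'}$. The lemma, (D2) and (D3) give
$$\|\bar H^\circ\|_2^2\le32u/K,\qquad\tau(A')\le C\Delta,\qquad\operatorname{def}(F|VW_2)\le C\Delta .\tag{3}$$

*Step 2: $Y$ has few large singular values.* The matrix $O=O_2-P_F$ is a projector, and $G^\circ O=0$. Hence
$$O_1YO=-\bar H^\circ O.\tag{4}$$
Let $Y_{>1}=L_1\Sigma L_2^{\mathsf H}$ be a compact SVD. Then $L_iL_i^{\mathsf H}\preceq2\Pi_i$ and $L_2L_2^{\mathsf H}\preceq Q$. By (S1) and (3),
$$\ell_1:=\|(I-O_1)L_1\|_2^2\le8\tau(A')\le C\Delta,$$
$$\ell_2:=\|(I-O)L_2\|_2^2\le8\tau(A')+\operatorname{def}(F|VW_2)\le C\Delta .$$
At most $2N_3\ell_1$ singular values of $O_1L_1$ are below $1/\sqrt2$, and at most $2N_3\ell_2$ of $OL_2$. Intersecting the corresponding subspaces in the min–max principle shows that $O_1Y_{>1}O$ has at least $N_3(\operatorname{rk}Y_{>4}-2\ell_1-2\ell_2)$ singular values that are at least 2.

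Since $\|Y_{\le1}\|\le1$, the matrix in (4) has that many singular values that are at least 1. Therefore
$$\operatorname{rk}Y_{>4}\le2\ell_1+2\ell_2+\|\bar H^\circ\|_2^2\le C\Delta .\tag{5}$$

*Step 3: a competitor.* Let $\mathcal X'$ equal $\mathcal X$ on the lines of $A'$ and $\mathcal M$ elsewhere. It is feasible, and
$$Y(\mathcal X',w)=Y+\bar H^\circ Q=Y_{>4}+(Y_{\le4}-Y_{\le4}^\circ)Q+(Y_{\le4}^\circ+\bar H^\circ)Q .$$
We bound $\mathsf N$ of the three terms.

- The first contributes at most $\operatorname{rk}Y_{>4}\le C\Delta$.
- For the second, $|Y_{\le4}^{\mathsf H}|\preceq5\Pi_1$, so Cauchy–Schwarz and (S1) give $\|(I-O_1)Y_{\le4}\|_*\le\sqrt{20\tau(A')\cdot5d}$. The same bound holds for $Y_{\le4}(I-O_2)$. The contribution is at most $C\sqrt{d\Delta}$.
- For the third, $Y_{\le4}^\circ+\bar H^\circ=G^\circ-Y_{>4}^\circ$. Its row space has defect at most $C\Delta$ relative to $VW_2$, by (3), (5) and (D2). Its $\|\cdot\|_2$-norm is at most $\sqrt{20d}+C\sqrt\Delta$. By (D1) it contributes at most $C\sqrt{d\Delta}+C\Delta$.

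Now (S3) gives $d-\tau_0\le C\Delta+C\sqrt{d\Delta}$, so $d\le C\Delta$. Thus $u\le Cu_0+Cu/K$, and $u\le Cu_0$ for large $K$. Take $Z=A'\cup B$. All weights outside $Z$ equal 1, so (3) gives the claim. ∎

### A.3 Progress in One Round

**Proposition A.5.** *Suppose $\eta(\mathcal M_{-J})\le\eta$, the current $\mathcal X$ equals $\mathcal M$ outside a set $A\supseteq J$, and $\Omega_t$ is good for the subspace $V$ of Step 2. Then the tensor produced in Step 4 equals $\mathcal M$ outside a set $A'\supseteq J$ with*
$$K|A_1'|+|A_2'|\le C\Big(\frac{|A_1|}K+|A_2|+K|J|+\frac1K\Big).\tag{6}$$

*Proof.* Let $r=\operatorname{rk}\bar M_{-J}$ and let $Z$ be the set from Step 1. Comparing $Z$ with its supersets verifies the hypothesis of Lemma A.3. Next,
$$\operatorname{rk}\bar X_{-A}\le r,\qquad\operatorname{rk}\bar X_{-Z}\ge\operatorname{rk}\bar M_{-(A\cup Z)}\ge r-\eta(|A|+|Z|).$$
Comparing $Z$ with $A$ therefore gives
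$$|Z_1|+(K-1)|Z_2|\le3|A_1|+(K+1)|A_2|.\tag{7}$$

By fragility, the row space of $\bar M_{-J}$ is spanned by its rows outside $A_1\cup Z_1$ together with a subspace $U$ with $\operatorname{rk}U\le\eta(|A_1|+|Z_1|)$. Those rows agree with rows of $\bar X_{-Z}$ outside $A_2\cup Z_2$. So, with $J'=J_1\cup A_2\cup Z_2$, the rows of $(s\bar MD)_{-J'}$ lie in $(V+UD)_{-J'}$.

Apply Proposition A.4 to $s\mathcal MD$ and $J'$, and call the resulting set $A'$. By (7),
$$u_0\le CK^3\eta\Big(\frac{|A_1|}K+|A_2|+K|J|+\frac1K\Big).$$
Since $\tau(A')=K^3\eta(K|A_1'|+|A_2'|)$, this gives (6).

Outside $A'$, the squared error before unscaling is at most $Cu_0\le CK^4N$. The inverses of $D$ and of the lifting have norm $2^{\mathrm{poly}}$, by Lemma A.3 and Appendix C. So for a suitable $s=2^{\mathrm{poly}}$, every entry outside $A'$ is within $2^{-2L-2}$ of the truth after unscaling. Distinct $L$-bit numbers are at least $2^{-2L}$ apart, so rounding is exact there. ∎

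### A.4 Completing the Proof

If $N<K$, then (2) equals 1 for $c_0\ge K$, and there is nothing to prove. Assume $N\ge K$.

The subspace $V$ in round $t$ depends only on $\Omega_1,\dots,\Omega_{t-1}$. Conditionally on these sets, the entries belong to $\Omega_t$ independently. For large $c_0$, their conditional probabilities are at least $\min(1,\gamma_kq)$. By Lemma A.1, every round has a good sample with probability at least $1-t_*N^{-12}\ge1-N^{-10}$.

Let $\psi_t$ be the value of $|A_1|/K+|A_2|$ after $t$ rounds, starting from the set of all lines. Step 5 exchanges the two parts of $A'$, so (6) gives
$$\psi_{t+1}\le\frac CK\Big(\psi_t+\frac1K\Big)+C|J|\le\frac{\psi_t}4+\frac1{4K}+C|J| .$$
Since $\psi_0\le N$, we get $\psi_{t_*}\le1/(2K)+2C|J|$. The final set has at most $K\psi_{t_*}\le\frac12+2CK|J|$ lines, and is empty if $J$ is. This proves (a) and (b). The running time is established in Appendix C. ∎

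## B Proofs of the Lemmas

### B.1 Proof of Lemma A.1

A *probe* $a$ is an entry $(i,j,k)$ together with a phase $\omega\in\{\pm1,\pm\mathrm i\}$. There are at most $N$ probes. Put
$$F_a=\omega\,e_ie_j^{\mathsf T}\otimes\frac{S_k}{\|S_k\|},\qquad\gamma_a=\gamma_k,\qquad\langle F,G\rangle=\operatorname{Re}\operatorname{tr}(F^{\mathsf H}G).$$
Then $h_a:=\langle F_a,\bar H\rangle=\operatorname{Re}(\bar\omega\mathcal H_{ijk})/\|S_k\|$.

Suppose $(\mathcal H,b)$ violates goodness. Normalize $\|\bar H\|_2=1$. Then $b\le N$, and $R=\bar HQ_V$ satisfies $\|R\|_*<\nu:=\sqrt{b/\lambda}$. We show that the large entries of $\mathcal H$ lie in unobserved sets with short descriptions, and that such sets are small.

*Step 1: decomposition.* The matrix
$$\varrho=\frac1{2\nu N_3}\begin{pmatrix}|R^{\mathsf H}|&R\\R^{\mathsf H}&|R|\end{pmatrix}\oplus\Big(1-\frac{\|R\|_*}\nu\Big)$$
is positive semidefinite, has size at most $N$, and has $\operatorname{Tr}\varrho=1$. Put $f_a=F_aP_V$ and $B_a=\begin{pmatrix}0&F_a\\F_a^{\mathsf H}&0\end{pmatrix}\oplus0$. Then
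$$h_a=\langle f_a,\bar H\rangle+\nu\operatorname{Tr}(B_a\varrho).$$
The matrix $f_a$ is supported on line $i$, and flatness gives $\|f_a\|_2^2\le\tau_0\le1/\lambda$. The matrices $\pm B_a$ and $B_a^2$ are all $\preceq E_i+E_j$.

Let $A=\{x:\operatorname{Tr}(E_x\varrho)>2/b\}$, so $|A|<b/2$. From now on consider only probes on no line of $A$. They satisfy
$$\operatorname{Tr}(B_a^2\varrho)\le\frac4b,\qquad|h_a|\le\sqrt{\frac{\tau_0}b}+\frac{4\nu}b\le\frac5{\sqrt{\lambda b}} .$$
The lines of $A$ carry at most half of $\|\bar H\|_2^2$. So Definition 3.2 gives
$$\sum_a\gamma_a(h_a)_+^2\ge\|\bar H_{-A}\|_2^2\ge\tfrac12 .\tag{8}$$

*Step 2: short descriptions.* Fix $\theta=2^{-l}$ with $0\le l\le\lceil\log_2N\rceil$, and put $\delta=\theta/\sqrt{\lambda b}$.

Start from $g=0$. While some probe has $\langle f_a,\bar H-g\rangle>\delta$, add $\lambda\delta f_a$ to $g$. Each step lowers $\|\bar H-g\|_2^2$ by at least $\lambda\delta^2=\theta^2/b$. There are at most $b/\theta^2$ steps.

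Next start from $\Lambda=0$, and write $\hat\varrho=e^\Lambda/\operatorname{Tr}e^\Lambda$ and $\alpha=\theta/8$. While some probe has $\operatorname{Tr}B_a(\varrho-\hat\varrho)>\theta/b$, add $\alpha B_a-\alpha^2B_a^2$ to $\Lambda$. The quantity $\log\operatorname{Tr}e^\Lambda-\operatorname{Tr}(\Lambda\varrho)$ is nonnegative and starts at most at $\log N$. We use the Golden–Thompson inequality $\operatorname{Tr}e^{\Lambda+\Lambda'}\le\operatorname{Tr}(e^\Lambda e^{\Lambda'})$ and the bound $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. They show that each step changes this quantity by at most
$$-\alpha\operatorname{Tr}B_a(\varrho-\hat\varrho)+\alpha^2\operatorname{Tr}(B_a^2\varrho)\le-\frac{\theta^2}{16b}.$$
There are at most $16b\theta^{-2}\log N$ steps.

Put $\hat h_a=\langle f_a,g\rangle+\nu\operatorname{Tr}(B_a\hat\varrho)$. Probes are closed under negation and $\nu\theta/b=\delta$, so $|h_a-\hat h_a|\le2\delta$. Hence
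$$\mathcal E=\{a:\hat h_a>2\delta\}$$
contains every probe with $h_a>4\delta$, and contains no probe of an observed entry.

*Step 3: union bound.* For given $b$ and $\theta$, the set $\mathcal E$ is determined by $A$ and the two lists of probes used. So it belongs to a fixed family of at most $\exp(Cb\theta^{-2}\log^2N)$ sets. A fixed set $\mathcal E$ avoids $\Omega$ with probability at most $\exp(-\frac q4\sum_{a\in\mathcal E}\gamma_a)$. Thus, with probability at least $1-N^{-12}$, for all $b$ and $\theta$, every member of the family that avoids $\Omega$ satisfies
$$\sum_{a\in\mathcal E}\gamma_a\le\frac{Cb\log^2N}{q\theta^2}.$$

On this event, the probes with $4\delta<h_a\le8\delta$ contribute at most $C\log^2N/(q\lambda)$ to (8). Every probe with $h_a\ne0$ is unobserved, so it has $\gamma_a<1/q$. The probes below the last level therefore contribute at most $C/(q\lambda)$. Summing over the levels gives
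$$\tfrac12\le\frac{C\log^3N}{q\lambda}=\frac C{C_1},$$
which is false for large $C_1$. ∎

### B.2 Proof of Lemma A.2

We first rescale $\mathcal H$ so that no line dominates. For $y\in(0,1]^{n_1+n_2}$, let $f(y)$ be the squared $\|\cdot\|_2$-norm of $\bar H$ under the weighting $\sqrt y$. Let $f_x(y)$ be the part of it on line $x$. For $\epsilon>0$, the function
$$\log(\epsilon+f(y))-\frac1b\sum_x\log y_x$$
attains its minimum. At a minimizer, $f_x\le(\epsilon+f)/b$, with equality if $y_x<1$. Since $\sum_xf_x=2f$, at most $2b$ weights are below 1.

Let $\epsilon\to0$ along a convergent subsequence. We obtain a weighting $W'$ equal to 1 outside a set $A$ with $|A|\le2b$. Each line of $\bar H'=W_1'\bar HW_2'$ has squared norm at most $\|\bar H'\|_2^2/b$. Apply goodness with the integer $\max(1,\lfloor b\rfloor)\ge b/2$ to get
$$\|\bar H'Q_V\|_*\ge\sqrt{b/(2\lambda)}\,\|\bar H'\|_2 .$$

Put $F=(VW+U)W_2'$. By (D2), (D3) and the hypothesis, $\operatorname{def}(F|V)\le b/(8\lambda)$. Also $\bar H'Q_F=W_1'RW_2'Q_F$. Applying (D1) to $\bar H'P_F$ gives
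$$\|\bar H'Q_V\|_*\le\tfrac12\sqrt{b/(2\lambda)}\,\|\bar H'\|_2+\|R\|_* .$$
Hence $\|\bar H_{-A}\|_2^2\le\|\bar H'\|_2^2\le8\lambda\|R\|_*^2/b$. ∎

### B.3 Proof of Lemma A.3

Let the rows of $B$ be a basis of $V^0$, and put $g(D)=N_3^{-1}\log\det(BD^2B^{\mathsf H})$. By concavity, halving the weight of line $j$ lowers $g$ by at least $\frac34\operatorname{tr}(E_jP_{V^0D})>\frac34K^2\eta$.

Suppose $m$ halvings have been made, and let $A^{(l)}$ be the set of lines halved at least $l$ times. Choose a column basis $\mathcal I$ of $B$ greedily, in order of decreasing weight. The number of its columns in $A^{(l)}$ is
$$\operatorname{rank}B-\operatorname{rank}B_{-A^{(l)}}\le N_3K\eta|A^{(l)}|.$$
Since $\sum_l|A^{(l)}|=m$, the Cauchy–Binet formula gives
$$g(I)-\tfrac34K^2\eta m\ \ge\ g(D)\ \ge\ N_3^{-1}\log|\det B_{\mathcal I}|^2-K\eta m\log4 .$$
There are finitely many nonzero minors, so $m$ is bounded. In the algorithm, $B$ can be taken to consist of rows of $\bar X_{-Z}$. Its nonzero minors then have modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ (Appendix C), and $\eta\ge1/N$. So $m$ is polynomial. ∎

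## C Algorithm to Solve Program (1)

**Exact steps.** Linear algebra over a cyclotomic field takes polynomial time. The product of the conjugates of a nonzero algebraic integer has modulus at least 1. After clearing denominators, it follows that the nonzero minors and singular values of a matrix of polynomial encoding size are at least $2^{-\mathrm{poly}}$.

In Step 1, $\operatorname{rank}\bar X_{-Z}+N_3|Z_1|$ is the rank of the columns of $[I\ \ \bar X]$ indexed by $Z_1$ and by the complement of $Z_2$. The objective is therefore submodular in this pair of sets, and can be minimized in polynomial time [19]. Step 4 uses continued fractions. Its output is $L$-bit, so sizes do not grow between rounds.

**Descent inequalities.** Write $\phi(Y)=\operatorname{tr}\log(I+|Y|)$. Horn's inequality states that $\prod_{s\le l}\sigma_s(FG^{\mathsf H})\le\prod_{s\le l}\sigma_s(F)\sigma_s(G)$ for all $l$. Since $\log(1+e^y)$ is increasing and convex, it implies
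$$\phi(FG^{\mathsf H})\le\tfrac12\phi(FF^{\mathsf H})+\tfrac12\phi(GG^{\mathsf H}).\tag{9}$$

Suppose $w_x$ is multiplied by $c$. The new $Y$ is obtained by scaling line $x$ of the old one and then multiplying by a projector, and the projector cannot increase $\phi$. Factor $Y=FG^{\mathsf H}$ with $FF^{\mathsf H}=|Y^{\mathsf H}|$ and $GG^{\mathsf H}=|Y|$. For a horizontal line, concavity gives
$$\operatorname{tr}\log\big(I+F^{\mathsf H}F+(c^2-1)F^{\mathsf H}E_xF\big)\le\phi(Y)+(c^2-1)\pi_x ,$$
and lateral lines are symmetric. By (9), $\Phi$ changes by at most
$$\tfrac12(c^2-1)\pi_x-\tau_x\log c .\tag{10}$$

Any matrix $Y'$ factors as $FG^{\mathsf H}$ with $\operatorname{tr}((I-\Pi_1)FF^{\mathsf H})=\operatorname{tr}((I-\Pi_2)GG^{\mathsf H})=\mathsf N(Y')$. Concavity at $|Y^{\mathsf H}|$ and $|Y|$, together with (9), gives
$$\phi(Y')\le\phi(Y)+\mathsf N(Y')-d .\tag{11}$$

**Local search.** Start with $w=1$ and the zero-filled data. Use three moves:

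- halve $w_x$ if $\pi_x\ge3\tau_x$;
- double $w_x$ if $w_x<1$ and $\pi_x\le\tau_x/4$;
- replace $\mathcal X$ by a feasible $\mathcal X'$ with $\mathsf N(Y(\mathcal X',w))\le d-\tau_0/2$.

Computing $d$, the $\pi_x$ and the minimum in (S3) to accuracy $\tau_0/100$ either certifies stability or finds a move. By (10) and (11), each move lowers $\Phi$ by at least $\tau_0/4$. Since $\Phi\ge0$ and its initial value is polynomial, there are polynomially many moves. Throughout, $w_x\ge2^{-\mathrm{poly}}$ and $\|Y\|\le2^{\mathrm{poly}}$.

The minimization in (S3) is convex, and $\|Y'\|_*\le(1+\|Y\|)\mathsf N(Y')$. The affine map from the free entries to $Y'$ has polynomial encoding size. So some minimizer lies in a ball of radius $2^{\mathrm{poly}}$, where the objective is $2^{\mathrm{poly}}$-Lipschitz. The ellipsoid method [19] reaches the required accuracy in polynomial time. Rounding the free entries to one fixed fine grid prevents bit growth between moves. ∎

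## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

*Lower bound.* By the Frobenius rank inequality, the loss from deleting $A$ is at most the sum of the losses from $A_1$ and $A_2$. So $\eta=\eta(\mathcal M)$ is attained by a set of one type, say a lateral set $A$.

Let $V_\ell$ consist of the vectors in the row space of transformed slice $\ell$ that are supported on $A$. Then $\sum_\ell\dim V_\ell=n_3\eta|A|$. Adding a vector of $V_\ell$ to the first row of each slice $\ell$ raises no rank. Since $\mathbf T$ is invertible, these perturbations form a space of tensors of dimension $n_3\eta|A|$, supported on $n_3|A|$ entries.

Identifiability requires at least $n_3\eta|A|$ of these entries to be observed. By Markov's inequality this has probability at most $p/\eta$. Hence $p^*\ge\eta/2$.

*Upper bound.* By Lemma A.3 we may rescale so that the row space $V$ and the column space of $\bar M$ are both flat. At the stated rate, Lemma A.1 makes $\Omega$ good for both with probability at least $1/2$.

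Let $\mathcal X$ match $\mathcal M$ on $\Omega$, with $\operatorname{rk}\bar X\le\operatorname{rk}\bar M$. Let $A$ be a smallest set of lines outside which $\mathcal X=\mathcal M$, and suppose $A\neq\emptyset$. Since $\operatorname{rk}\bar X_{-A}\ge\operatorname{rk}\bar X-\eta|A|$, the rows of $(\bar M-\bar X)_{-A_2}$ lie in $V_{-A_2}+U$ with $\operatorname{rk}U\le\eta|A|$.

Apply Lemma A.2 with $R=0$, $m=|A_2|$ and $b=|A|/K$. It shows that $\mathcal X=\mathcal M$ outside $A_2\cup A'$, where $|A'|\le2|A|/K$. Repeating this with the modes exchanged leaves at most $6|A|/K<|A|$ lines, a contradiction. ∎

### D.2 Proof of Theorem 4.2

By Valiant and Vazirani [20], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean circuit. Encode an AND gate $c=a\wedge b$ by $a+b=2c+c'$, with a new bit $c'$. Encode a NOT gate by $a+c=1$, and set the output to 1. This gives at most $m$ integer equations $Gx=g$ with a unique solution $x\in\{0,1\}^m$.

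Put $Z_i=\operatorname{diag}(x_i,1-x_i)$. Let $\mathbf L$ be the list of the $4m$ rank-one matrices
$$Z_i,\qquad Z_i-e_1e_2^{\mathsf T},\qquad Z_i-e_2e_1^{\mathsf T},\qquad Z_i-I .$$
The three differences within each group, and the sums $\sum_iG_{hi}Z_i$, are known without knowing $x$. Write these linear combinations as $\mathbf{AL}$, where $\mathbf A$ is an integer matrix with at most $4m$ rows.

They determine $\mathbf L$ among lists of matrices of rank at most one. Indeed, the vanishing of the four determinants forces $Z_i$ to be diagonal with determinant 0 and trace 1. So $Z_i$ encodes a bit, and the sums force $Gx=g$.

Let $\mathbf R$ consist of $t=m^{\lceil3/\varepsilon\rceil}$ stacked copies of $\mathbf A$. Let $P$ project onto the column space of $\binom{I}{\mathbf R}$, and put $\mathbf T=2P-I$. This matrix is rational, symmetric and orthogonal, and $\gamma(\mathbf T)\le n_3\le8mt$.

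Let $\mathcal M$ have transformed slices $(\mathbf L,0,\dots,0)$. After its first $4m$ frontal slices, $\mathcal M$ consists of $t$ copies of
$$2\mathbf A(I+t\mathbf A^{\mathsf T}\mathbf A)^{-1}\mathbf L=2(I+t\mathbf A\mathbf A^{\mathsf T})^{-1}\mathbf{AL}.$$
These at most $16m$ numbers can be computed from the circuit, and they determine $\mathbf{AL}$. Observing one copy of each makes $\mathcal M$ identifiable. Hence $p^*\le\log(32m)/t$.

For large $m$, the rate $p=1/(160m)$ therefore satisfies the hypothesis of the theorem. With probability at least $9/10$, the sample avoids the first $4m$ frontal slices, and can then be simulated from the circuit. The assumed algorithm thus returns $\mathcal M$, and hence $x$, with probability at least $2/3-1/10$. ∎

### D.3 Proof of Theorem 4.3

Put $z_h=(2h-m-1)/m$ for $1\le h\le m$, and let $\mathbf T$ have rows $(1,z_h)$. Its columns are orthogonal, with squared norms in $[m/4,m]$. Hence $\gamma(\mathbf T)\le16$.

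We define $\mathcal M$ through the matrix $y\mathcal M(:,:,1)+z\mathcal M(:,:,2)$, which is the slice produced by a transform row $(y,z)$. Write $g_h=z-z_hy$, and let $u_1,\dots,u_m,v_0,\dots,v_m$ be coordinate row vectors. The matrix has

- one copy of each of the rows $yu_1,\dots,yu_m$ and $yv_m$;
- $m$ copies of each of the rows $g_hu_h$ and $yv_h-g_hv_{h-1}$, for $1\le h\le m$.

Finally, repeat every column $m$ times. Then $n_2=2m^2+m$ and $n_1=n_2+1$.

Let $y\ne0$. The rows $yv_h-g_hv_{h-1}$ are independent, and in the $v$-coordinates their kernel is spanned by $(\prod_{l\le h}(g_l/y))_{h=0}^m$. So $v_m$ lies in their span exactly when some $g_h$ vanishes.

(a) In the slice $(1,z_\ell)$, the row space is spanned by the repeated rows and the single row $u_\ell$. Deleting $A$ removes all copies of at most $|A|/m$ repeated rows and columns. So this slice loses rank at most $|A|/m$, plus one if $A$ contains the single row $u_\ell$. Averaging over $\ell$ gives $\eta(\mathcal M)\le2/m$, and Theorem 3.3 applies.

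(b) An invertible $\mathbf T'$ has a row with $y\ne0$. The corresponding slice has a row $i$ outside the span of its other rows. This row is $yu_h$ if $g_h=0$, and $yv_m$ if no $g_h$ vanishes. Changing entry $(i,j)$ of this slice does not raise its rank, and affects only the tube $(i,j,:)$ of $\mathcal M$.

Identifiability therefore requires an observation in each of these $n_2$ tubes. That has probability at most $\exp(-2m^2(1-p)^2)$, which is below $1/2$ for $p\le1-1/m$. ∎

### D.4 Proof of Corollary 4.4

Let $T_k$ have ones on its $k$-th antidiagonal, which has length $\ell_k=\min(k,2N_3-k)$. Taking $S_k=N_3T_k/\ell_k$ gives peak factors $\gamma_k=N_3/\ell_k$. With $v_s=(1,z_s,\dots,z_s^{N_3-1})^{\mathsf T}$,
$$\bar M=\sum_s(a_s\otimes v_s)(b_s\otimes v_s)^{\mathsf T}.$$
The $v_s$ are independent, so the rank stays $r$ when fewer than $n/2$ lines are deleted. Hence $\eta(\mathcal M)\le\min\{1,2r/(nN_3)\}$. Summing (2) over all entries gives $O(nr\log^5N)$. ∎

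## E Limitations

- The algorithm uses exact arithmetic and the ellipsoid method. It is polynomial but not practical, and no stability under entrywise noise is claimed.
- The powers of $\log N$ are not optimized.
- The lower bound of Theorem 4.1 concerns square transforms. For slim transforms, fragility gives a sufficient rate only.
- Localized transforms such as wavelets and framelets have large $\gamma$. Theorem 4.2 rules out a general improvement, but not one for these particular families.
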